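# A Short Proof of Index Decay for Finite Horizon and Streaming Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a streaming bandit, each partially observed two-state arm is available for a finite lifetime. The fast algorithms of Mate, Biswas, Siebenbrunner, Ghosh and Tambe for this model rest on their Index Decay theorem: assuming indexability, the Whittle index $m_T$ at residual lifetime $T$ satisfies $m_T>m_1>m_0=0$ for all $T>1$. This note makes two contributions. (1) We prove the theorem with one short induction and one use of convexity. The proof compares no policies and does not need indexability. (2) Separately, we show that indexability is a real restriction. An explicit arm has optimal threshold policies for every subsidy and yet is not indexable, so the sufficient condition for indexability stated in the same paper is false.

**Keywords:** Restless bandits; Whittle index; Index decay; Indexability

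## 1 Introduction

A health worker who can call only a few patients each day has to judge what each call is worth. A call makes the patient more likely to take tomorrow's medication, and it reveals whether the patient took today's. Both benefits depend on how long the patient will remain in the program. Mate et al. [1] model this situation as a *streaming restless multi-armed bandit* (S-RMAB), in which patients are arms and the worth of a call is measured by a Whittle index.

Their analysis makes two claims about this index. The first, supported by a reduction [1, Theorem 1], is that threshold optimality implies indexability [1, Theorem 2]. The second is *index decay* [1, Theorem 3]: the index is zero on an arm's last step, equals the myopic gain one step earlier, and is strictly larger at all earlier steps. Index decay is the basis of their algorithms, and we treat it as the main theorem.

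Our **contribution** is a simpler proof of index decay under weaker hypotheses. The value of an arm, less its immediate reward, is a convex increasing function of the belief. Neither the information nor the improvement produced by a pull can therefore lower it, and the theorem follows. The complete argument is Lemma 1 and Theorem 1 below. We also show that the first claim cannot be given a proof, because it has a counterexample. The proof of index decay does not depend on that part.

## 2 Related work

Restless bandits and their index are due to Whittle [3]. The arm dynamics used here are those of the collapsing bandits of [2]. For infinite horizons, indexability was proved by Liu and Zhao [4] when transitions do not depend on the action, and by Niño-Mora and Pellitero García [5] when a pull resets the arm.

The closest work is [1]. The statement of index decay comes from there, as does the idea of separating the first-step gain of a pull from its later benefits. Li and Varakantham [6] revisit the theorem and state that the index increases with the horizon. They also assume indexability, and they also compare how quickly the two action values grow with the subsidy. We know of no other proofs.

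Our tools are classical. Convexity of finite horizon value functions in the belief goes back to Smallwood and Sondik [7], and monotonicity for two-state models was studied by Albright [8]. Combining the two properties to compare an optimal policy with a myopic one is the method of Lovejoy [9]; see also Krishnamurthy and Pareek [10]. Liu, Weber and Zhang [11] prove both properties by induction for a related bandit. What we add is the observation that a strict form of this argument gives index decay directly. We prove the properties that we need.

## 3 Streaming bandits

Arms of an S-RMAB arrive and depart over time, and the planner pulls a limited number of those present at each step. Indices are computed one arm at a time, so we fix a single arm.

The arm is in state $0$ (bad) or $1$ (good), and its reward at each step equals its state. The planner is either active ($a$) or passive ($p$), and only the active action reveals the state. Under action $u$, the arm moves from state $s$ to state $1$ with probability $P^u_{s1}$. The standing assumptions of [1] are:

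- **(i)** $P^a_{01}>P^p_{01}$ and $P^a_{11}>P^p_{11}$;
- **(ii)** $P^a_{11}>P^a_{01}$ and $P^p_{11}>P^p_{01}$.

The *belief* $b\in[0,1]$ is the probability of the good state. Write

$$\tau_u(b)=bP^u_{11}+(1-b)P^u_{01},\qquad \Delta(b)=\tau_a(b)-\tau_p(b).$$

By (i), the myopic gain $\Delta(b)$ is positive.

## 4 Methodology

Let each passive step earn a subsidy $m\in\mathbb R$. Let $\beta\in(0,1]$ be the discount factor, where $\beta=1$ gives total reward. (The value $\beta=0$ must be excluded, since all indices are then zero.) Starting from $V_{m,-1}=0$, the values at residual lifetime $T\ge0$ are

$$V^p_{m,T}(b)=b+m+\beta V_{m,T-1}(\tau_p(b)),\tag{1}$$

$$V^a_{m,T}(b)=b+\beta\big[bV_{m,T-1}(P^a_{11})+(1-b)V_{m,T-1}(P^a_{01})\big],\tag{2}$$

and $V_{m,T}=\max\{V^p_{m,T},V^a_{m,T}\}$.

The *Whittle index* at $(b,T)$ is the infimum of the subsidies for which $V^p_{m,T}(b)=V^a_{m,T}(b)$. The arm is *indexable* if, at each $(b,T)$, optimality of the passive action at one subsidy implies its optimality at all larger subsidies.

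Subsection 4.1 proves index decay, Subsection 4.2 compares the proof with the original, and Subsection 4.3 examines indexability.

### 4.1 Index decay for finite horizons

One lemma leads to the theorem. For a fixed subsidy $m$, put $U_T(b)=V_{m,T}(b)-b$.

**Lemma 1.** *The function $U_0$ is constant. For $T\ge1$, the function $U_T$ is convex and strictly increasing on $[0,1]$.*

*Proof.* We have $U_0=\max\{m,0\}$. Let $T\ge1$. By induction, $v(b)=V_{m,T-1}(b)=b+U_{T-1}(b)$ is convex and strictly increasing. By (1) and (2),

$$U_T(b)=\max\Big\{m+\beta v(\tau_p(b)),\ \ \beta\big[b\,v(P^a_{11})+(1-b)\,v(P^a_{01})\big]\Big\}.\tag{3}$$

By (ii), both $\tau_p$ and the second entry are affine in $b$ with positive slope. Hence both entries are convex and strictly increasing, and so is their maximum. ∎

**Theorem 1 (Index Decay).** *Fix an arm, indexable or not, and a belief $b$. For each $T\ge 0$, let $m_T$ be any subsidy $m$ satisfying $V^p_{m,T}(b)=V^a_{m,T}(b)$. Then*

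$$m_T>m_1=\beta\Delta(b)>m_0=0\qquad\text{for all }T>1.$$

*Proof.* For $T=0$ the equation is $b+m=b$, so $m_0=0$. For $T\ge1$, equate (1) and (2) at $m=m_T$ and substitute $V_{m,T-1}(x)=x+U_{T-1}(x)$. This gives

$$m_T=\beta\Delta(b)+\beta\Big[bU_{T-1}(P^a_{11})+(1-b)U_{T-1}(P^a_{01})-U_{T-1}(\tau_p(b))\Big].\tag{4}$$

For $T=1$ the bracket vanishes because $U_0$ is constant, so $m_1=\beta\Delta(b)>0$. For $T>1$ the bracket is positive, because Lemma 1 and $\tau_a(b)>\tau_p(b)$ give

$$bU_{T-1}(P^a_{11})+(1-b)U_{T-1}(P^a_{01})\ \ge\ U_{T-1}(\tau_a(b))\ >\ U_{T-1}(\tau_p(b)).\qquad∎$$

**Remark (the index exists).** The statement in [1] presupposes a solution $m_T$, and one always exists. Each entry of (3) rises by at most $v(1)-v(0)$ over $[0,1]$, so $U_T(1)-U_T(0)\le T$ by induction. For $T\ge1$ and every $m$, the bracket in (4) therefore lies in $[0,T-1]$. Thus $V^a_{m,T}(b)-V^p_{m,T}(b)$ equals $-m$ plus a bounded continuous function of $m$, and its zeros form a nonempty compact set. In particular, the infimum defining the Whittle index is attained, and Theorem 1 applies to it.

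### 4.2 Comparison with the original proof

After computing $m_0$ and $m_1$, the argument in [1] has three stages.

1. A lemma compares, at every future time, the probability of the good state under two policies that differ in their first action.
2. The passive value at subsidy $m_1$ is expanded along an optimal policy. That policy is then replayed after an initial pull, and the rewards and subsidies are compared term by term.
3. Indexability and a fact about crossing linear functions turn the resulting inequality at $m_1$ into an inequality for $m_T$.

A complete version of that argument must also handle two further points. The replayed policy depends on observations, and the values are only piecewise linear in $m$.

Here Lemma 1 replaces the first two stages, and it involves only one step of the recursion. The third stage disappears, since the lemma holds at every subsidy and can be applied at $m_T$ itself. Neither of the two further points arises.

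### 4.3 Conditions for indexability of streaming bandits

Theorem 2 of [1] asserts that a streaming arm is indexable whenever a threshold policy is optimal for every subsidy. We first give a class of arms that meet this hypothesis. Section 5 exhibits a member of the class that is not indexable.

**Definition 1 ([2]).** A *forward threshold* rule is active exactly when $b\le b^*$, for some $b^*\in\mathbb R$.

It helps to measure values against the policy that never pulls. The value of that policy is affine in $b$ with slope $\sum_{t=0}^{T}(\beta\delta)^t$, where $\delta=P^p_{11}-P^p_{01}$. Subtract it from $V^p_{m,T}$, $V^a_{m,T}$ and $V_{m,T}$, and call the results $G^p_T$, $G^a_T$ and $G_T$. With $G_{-1}=0$ and $c_T=\beta\sum_{t=0}^{T-1}(\beta\delta)^t$, equations (1) and (2) become

$$\begin{aligned}G^p_T(b)&=\beta G_{T-1}(\tau_p(b)),\\ G^a_T(b)&=c_T\Delta(b)-m+\beta\big[bG_{T-1}(P^a_{11})+(1-b)G_{T-1}(P^a_{01})\big].\end{aligned}\tag{5}$$

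**Lemma 2.** *Suppose $\Delta(0)\ge\Delta(1)$. For every subsidy, a forward threshold rule is optimal at each residual lifetime. If $\beta<1$, one is also optimal for the infinite horizon problem.*

*Proof.* The function $\Delta$ is affine, positive and nonincreasing. Induction in (5), starting from $G^p_0=0$ and $G^a_0=-m$, gives:

- (a) $G^a_T$ is affine and nonincreasing in $b$;
- (b) $G^p_T$ is continuous, convex, nonnegative and nonincreasing in $b$.

Since $c_T$ increases with $T$ and $G_0\ge G_{-1}$, induction also shows that $G^a_T$ and $G^p_T$ are nondecreasing in $T$. We claim that

- (c) $G^p_T(0)\le\max\{0,G^a_T(0)\}$.

This holds for $T=0$. If it holds for $T-1$, then

$$G^p_T(0)\le G_{T-1}(0)\le\max\{0,G^a_{T-1}(0)\}\le\max\{0,G^a_T(0)\}.$$

For $\beta<1$, value iteration converges uniformly, so (a)–(c) also hold for $T=\infty$.

If $G^a_T(0)<0$, then $G^a_T<0\le G^p_T$ everywhere, and any $b^*<0$ is an optimal threshold. Otherwise $G^a_T-G^p_T$ is nonnegative at $0$ by (c). This difference is continuous and concave, a property also used in [2]. It is therefore nonnegative exactly on an interval $[0,b^*]$. ∎

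## 5 Exact evaluation of one arm

**Theorem 2.** *Consider the arm*

$$P^p_{01}=0.15,\qquad P^p_{11}=0.95,\qquad P^a_{01}=0.5,\qquad P^a_{11}=1.$$

*It satisfies (i), (ii) and the conclusions of Lemma 2. It is not indexable for $\beta=1$, nor for any $\beta$ sufficiently close to $1$.*

*Proof.* Conditions (i) and (ii) are immediate. We have $\tau_p(b)=0.15+0.8b$ and $\Delta(b)=0.35-0.3b$, so Lemma 2 applies.

Take $\beta=1$, so that $(c_1,c_2,c_3)=(1,\,1.8,\,2.44)$, and let $0.09\le m\le0.11$. Then $G_0=0$ and $G_1(b)=\max\{0,\Delta(b)-m\}$. Hence

$$G_1(1)=G_1(0.95)=G_1(0.91)=0,\qquad G_1(0.5)=0.2-m.$$

Recursion (5) now gives the following exact values.

| $T$ | $b$ | $G^p_T(b)$ | $G^a_T(b)$ |
|---|---|---|---|
| $2$ | $1$ | $G_1(0.95)=0$ | $0.09-m\le0$ |
| $2$ | $0.95$ | $G_1(0.91)=0$ | $0.117-m+0.05(0.2-m)=0.127-1.05m>0$ |
| $3$ | $1$ | $G_2(0.95)=0.127-1.05m$ | $0.122-m+G_2(1)=0.122-m$ |

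Therefore

$$V^a_{m,3}(1)-V^p_{m,3}(1)=\frac{m-0.1}{20}.$$

The passive action is strictly better at $m=0.09$, and the active action is strictly better at $m=0.11$. This violates indexability. Both strict inequalities persist for $\beta$ near $1$, by continuity. ∎

In this range of subsidies, pulling at once leads to exactly one pull, while waiting leads to $1.05$ pulls on average. A larger subsidy therefore favors pulling at once. The state $(b,T)=(1,3)$ occurs in the model of [1], as the initial state of an arm that arrives in the good state. By continuity, $P^a_{11}$ can also be lowered slightly, which makes all transition probabilities positive.

For $\beta<1$ close to $1$, this arm contradicts [1, Theorem 2]. It does so whether the threshold hypothesis is placed on the infinite horizon problem, as in the proof given there, or on each residual lifetime.

That proof fails where it carries one threshold policy unchanged to all residual lifetimes [1, Lemma 1]. For $0<m<\beta\min_b\Delta(b)$ and at every belief, the passive action is strictly better when $T=0$ and the active action is strictly better when $T=1$. No single threshold can serve both.

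## 6 Conclusion

Index decay follows from the fact that $V_{m,T}(b)-b$ is constant on an arm's last step, and convex and strictly increasing in $b$ before it. The resulting proof covers every arm of the model, for both total and discounted reward, without assuming indexability. This is a strict gain in generality, since even a threshold optimal streaming arm can fail to be indexable. The counterexample does not bear on the infinite horizon results of [2] or on the experimental findings of [1].
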